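\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{define}[lemma]{Definition}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\D}{\mathrm{D}}

\begin{document}

\title{Hypergraph $p$-Laplacian on Matroids:\\ Talagrand's Inequality up to a Subpolynomial Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a manifold of nonnegative curvature, the spectral gap of the Laplacian determines the gap of every $p$-Laplacian up to constants. We prove a counterpart for the hypergraph $p$-Laplacian of Saito, Mandic and Suzuki, which takes the Euclidean norm of the gradient at each node. Consider the hypergraph whose nodes are the bases of a matroid of rank $r$ without coloops, and whose hyperedges collect the bases that share $r-1$ given elements. We show that its second $p$-eigenvalue is at least $r^{-p/2-o(1)}$ for every fixed $p\ge1$. This exponent is attained whenever two random bases differ, on average, in a constant fraction of their elements. For $p=1$ the known spectral gap gives only the order $1/r$. The bound follows from an extension of Talagrand's isoperimetric inequality, with a loss of $r^{o(1)}$, from the cube to every distribution on $r$-sets with a log-concave generating polynomial. We also show that the basis exchange graph of every matroid has vertex expansion at least $c/\sqrt r$, which is optimal up to the constant.
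\end{abstract}

\section{Introduction}

Laplacians on graphs and hypergraphs are used in learning because their eigenvalues control cuts. For the edge-wise graph $p$-Laplacian this control becomes exact as $p\to1$~\cite{BH09}, and Cheeger inequalities are available for several hypergraph operators~\cite{LM18,SH23,KB26,Zh26}.

Saito, Mandic and Suzuki~\cite{SMS} obtained a hypergraph $p$-Laplacian by imitating differential geometry. Their gradient compares the value at a node with the mean over each incident hyperedge. They take the Euclidean norm of these differences at the node, and only then raise it to the power $p$. As a result, a node that is separated from $h$ of its hyperedges contributes about $h^{p/2}$ to a cut, and not $h$. For $p=1$ on the discrete cube this is the surface measure of Talagrand~\cite{Tal93}. His inequality says that this surface measure, like the Gaussian one, has a lower bound that does not depend on the dimension.

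It is natural to ask how far the analogy with geometry reaches. Under nonnegative Ricci curvature, the isoperimetric constant is of the order of the \emph{square root} of the spectral gap~\cite{Bus82}, and all $L^p$ Poincar\'e inequalities are equivalent~\cite{Mil09}. Counting cut edges does not reproduce this even on the cube of dimension $r$, where the conductance and the gap both have order $1/r$. The node-wise norm does reproduce it on the cube, by Talagrand's inequality. A much larger class of hypergraphs with a form of nonnegative curvature comes from matroids and log-concave polynomials~\cite{AOV,BrH}. Their gap is at least $1/r$ by the theorem of Anari, Liu, Oveis Gharan and Vinzant~\cite{ALOV}, which settled the Mihail--Vazirani conjecture for matroids. These hypergraphs have no product structure, and their elements can be positively correlated. To our knowledge, for general matroids nothing better than the order $1/r$ was known for the second $1$-eigenvalue or for the vertex expansion.

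In this paper we determine the worst-case exponent for both quantities. We prove Talagrand's inequality for all log-concave hypergraphs of rank $r$, up to a factor $r^{o(1)}$. It yields the lower bound $r^{-p/2-o(1)}$ for the second $p$-eigenvalue of a matroid without coloops, for each fixed $p\ge1$. For the vertex expansion we prove the bound $c/\sqrt r$ with no loss, which extends the order of Harper's bound~\cite{Har66} from the cube to all matroids. {\it The proofs are collected in the Appendix.}

\section{Differential Geometry on Log-Concave Hypergraphs}

\subsection{Preliminary Definitions}

Let $(V,E)$ be a hypergraph with unit weights, node degrees $d(v)$ and hyperedge sizes $\delta_e\ge2$. After summing over the orderings of each hyperedge, the gradient norm and the $p$-Dirichlet sum of~\cite{SMS} read
\[
\|\nabla\psi(v)\|^2=\sum_{e\ni v}\frac{\delta_e}{\delta_e-1}\Bigl(\frac{\psi(v)}{\sqrt{d(v)}}-\frac1{\delta_e}\sum_{u\in e}\frac{\psi(u)}{\sqrt{d(u)}}\Bigr)^2,
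\qquad S_p(\psi)=\sum_{v\in V}\|\nabla\psi(v)\|^p .
\]
Their $p$-Laplacian is the derivative of $S_p/p$. For $p\ge1$ we define the second $p$-eigenvalue by their variational formula
\[
\lambda_p^{(2)}=\min_{\psi\notin\mathbb R\sqrt d}\ \frac{S_p(\psi)}{\min_{t\in\mathbb R}\|\psi-t\sqrt d\|_p^p}.
\]
It is the relaxation of their $p$-normalized cut, and hence a lower bound for that cut. Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line.

\subsection{Log-Concave Hypergraphs}

\begin{define}
A probability distribution $\mu$ on the $r$-subsets of a finite set $U$ is \emph{log-concave of rank $r$} if the logarithm of $g_\mu(z)=\sum_v\mu(v)\prod_{j\in v}z_j$ is concave on $(0,\infty)^U$. Its hypergraph has node set $V=\operatorname{supp}\mu$, and a hyperedge $\{v\in V:v\supset\sigma\}$ for each $(r-1)$-set $\sigma$ contained in a node.
\end{define}

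The uniform distribution on the bases of any matroid is log-concave~\cite{AOV,BrH}. This is the only fact about matroids that we import. Examples are the spanning trees of a graph and the bases of a vector configuration over any field. Another is the set of all records with $r$ categorical attributes, where a hyperedge joins the records that agree outside one attribute. Binary attributes give the cube.

Let $X$ be a random node with law $\mu$. For $F\colon V\to\mathbb R$ we write $\bar F(\sigma)=\E[F\mid X\supset\sigma]$ and
\[
|\nabla_\mu F|(v)=\Bigl(\sum_{j\in v}\bigl(F(v)-\bar F(v-j)\bigr)^2\Bigr)^{1/2}.
\]
Suppose that $\mu$ is uniform on the bases of a matroid without coloops, which means that no element lies in every basis. Then $\delta_e\ge2$ and $d(v)=r$, so that
\begin{equation}\label{compare}
\tfrac1r\,|\nabla_\mu\psi|^2(v)\le\|\nabla\psi(v)\|^2\le\tfrac2r\,|\nabla_\mu\psi|^2(v).
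\end{equation}

\subsection{Curvature and Gaussian Comparison}

Let $q_j=\Prob(j\in X)$, and put $\D_jF=\E[F\mid j\in X]-\E F$, with $\D_jF=0$ if $q_j=0$. For vectors $a,b\in\mathbb R^U$ we set
\[
\langle a,b\rangle=\sum_jq_ja_jb_j,\qquad \|a\|^2=\langle a,a\rangle,\qquad \ell_a(v)=\sum_{j\in v}a_j,\qquad (Ma)_j=\D_j\ell_a .
\]
The following facts are standard. The first one is the local spectral condition of~\cite{ALOV}, which plays the role of nonnegative curvature as in Garland's method~\cite{Gar73}.

\begin{proposition}\label{curv}
If $\mu$ is log-concave, then
\begin{enumerate}
\item[(a)] $M$ is self-adjoint for $\langle\cdot,\cdot\rangle$, and $0\preceq M\preceq\mathrm{Id}$;
\item[(b)] $\sum_jq_j(\D_jF)^2\le\Var F$ for every $F\colon V\to\mathbb R$;
\item[(c)] $\E\,e^{|X\cap H|}\le\exp\bigl(2\sum_{j\in H}q_j\bigr)$ for every $H\subset U$.
\end{enumerate}
\end{proposition}

Our first step improves (b) for the indicator of a cut, once the influential elements are truncated. Let $\Phi$ be the standard normal distribution function, and let $I=\Phi'\circ\Phi^{-1}$ be the Gaussian isoperimetric profile, with $I(0)=I(1)=0$.

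\begin{proposition}\label{gauss}
Let $\mu$ be log-concave, $f\colon V\to\{0,1\}$ and $m=\E f$. For $0<\epsilon\le1$,
\[
\sum_jq_j\min\{(\D_jf)^2,\epsilon^2\}\le I(m)^2+C\epsilon^{1/8}.
\]
\end{proposition}

The coefficient $1$ in front of $I(m)^2$ is what produces the exponent $1/2$ below.

\section{Hypergraph Cut}

\subsection{The Node-Wise Boundary of a Two-Class Cut}

A cut is given by a function $f\colon V\to\{0,1\}$. A \emph{cut pair} consists of two nodes $v=\sigma+i$ and $v'=\sigma+j$ with $f(v)\ne f(v')$. We allow each cut pair to be charged to either of its nodes, as Khot, Minzer and Safra do on the cube~\cite{KMS}.

\begin{define}
A \emph{cover} of $f$ assigns a set $P(v)\subset v$ to each node, so that $i\in P(\sigma+i)$ or $j\in P(\sigma+j)$ for every cut pair $\sigma+i,\ \sigma+j$.
\end{define}

For example, let $P(v)$ be empty if $f(v)=0$, and otherwise let it consist of the elements of $v$ that have an exchange which changes $f$. On the cube, $|P(v)|$ is then Talagrand's boundary function. The spectral gap of~\cite{ALOV} has the following consequence.

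\begin{proposition}\label{gap}
If $\mu$ is log-concave and $P$ is a cover of $f$, then $\E|P(X)|\ge\Var f$.
\end{proposition}

Since $|P|\le r$, this gives $\E\sqrt{|P|}\ge\Var f/\sqrt r$. Our main theorem replaces $\sqrt r$ by
\[
\Lambda(r)=\exp\bigl(C_0\log^{2/3}(r+8)\,\log\log(r+8)\bigr)=r^{o(1)},
\]
where $C_0$ is a sufficiently large absolute constant.

\begin{theorem}\label{main}
Let $\mu$ be log-concave of rank $r\ge1$, let $f\colon V\to\{0,1\}$ have mean $m$, and let $P$ be a cover of $f$. Then
\[
\E\sqrt{|P(X)|}\ \ge\ \frac{\min\{m,1-m\}}{\Lambda(r)} .
\]
\end{theorem}

The square root cannot be replaced by a smaller power. For the majority cut of the cube, a fraction of order $r^{-1/2}$ of the nodes has $|P|$ of order $r$, and $P$ is empty elsewhere.

{\bf Remark 1.} The proof reveals the elements of $X$ at random times. If all elements are revealed at rate $1$, then $\sqrt{|P|}$ decays at rate at least $1/2$. We would like $f(X)$ to remain undecided at time $t$ with probability about $e^{-t/2}$. Proposition~\ref{gauss} gives this, provided that influential elements are delayed. However, the part of $P$ on the delayed elements then does not decay. If the delayed elements do not nearly determine $f$, we reveal all of them at a small cost. If they do, then $f$ reduces to the event that one element of a certain set is present. For such an event, Proposition~\ref{curv}(a) shows that no element needs a rate below $1/2$.

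\subsection{Vertex Expansion}

If we only count the nodes on the boundary, the loss $\Lambda(r)$ disappears.

\begin{theorem}\label{harper}
Let $\mu$ be log-concave of rank $r\ge1$, and let $f\colon V\to\{0,1\}$ have mean $m$. If $Z\subset V$ contains a node of every cut pair, then
\[
\mu(Z)\ \ge\ \frac{c\,\min\{m,1-m\}}{\sqrt r}.
\]
In particular, if $A$ consists of at most half of the bases of a matroid of rank $r$, then at least $c|A|/\sqrt r$ bases outside $A$ are one exchange away from $A$.
\end{theorem}

The majority cut shows that the order $1/\sqrt r$ is optimal.

\subsection{Hypergraph $p$-Eigenvalues}

Truncating a function can increase its gradient, because it moves the means over the hyperedges. Covers avoid this difficulty, and they let us pass from cuts to real functions.

\begin{theorem}\label{poincare}
Let $\mu$ be log-concave of rank $r\ge1$, and let $1\le p<\infty$. Every $F\colon V\to\mathbb R$ with median $0$ satisfies
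\[
(\E|F|^p)^{1/p}\le p\,\Lambda(r)\,(\E|\nabla_\mu F|^p)^{1/p}.
\]
\end{theorem}

\begin{corollary}\label{eigen}
Consider the hypergraph of a matroid of rank $r\ge1$ without coloops. Let $b=\frac1r\sum_jq_j(1-q_j)$ be the expected fraction of a uniform basis that is missing from an independent one. For every $1\le p<\infty$,
\[
\frac1{p\,\Lambda(r)\sqrt r}\ \le\ \bigl(\lambda_p^{(2)}\bigr)^{1/p}\ \le\ \frac6{b\sqrt r}.
\]
In particular, the Buser-type inequality $\lambda_2^{(2)}\le\bigl(6\Lambda(r)\lambda_1^{(2)}/b\bigr)^2$ holds.
\end{corollary}

Thus $\lambda_p^{(2)}=r^{-p/2+o(1)}$ for fixed $p$, along any family of such matroids with $b$ bounded below.

\subsection{Comparison to Existing Inequalities and Methods}

Talagrand's inequality strengthens an inequality of Margulis~\cite{Mar74}. It was sharpened and extended to product measures in~\cite{Bob97,BG99}, and there are proofs by martingales~\cite{EG22} and by random restrictions~\cite{EKLM}. On the cube these results are stronger than Theorem~\ref{main}: they have no factor $\Lambda(r)$, and they gain a logarithmic factor for small sets. They rely on independence. Houdr\'e and Tetali~\cite{HT04} studied the same boundary for Markov chains and their products.

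Discrete Buser inequalities are known under a Bakry--\'Emery curvature condition~\cite{KKRT}, which is a pointwise gradient estimate for the heat semigroup. We assume no such estimate. For general matroids, the spectral gap~\cite{ALOV} and the modified log-Sobolev inequality~\cite{CGM} are known. Both involve energies that are additive over the hyperedges at a node. The Cheeger inequalities in~\cite{LM18,SH23,KB26,Zh26} compare eigenvalues with cut constants, whereas our task is to bound the cut constant itself.

Several ingredients of the proofs come from earlier work. Revealing elements at controlled rates is a localization scheme in the sense of Chen and Eldan~\cite{CE22}, related to the field dynamics of~\cite{CFYZ}. Following the Gaussian profile along a stochastic process goes back to Bakry and Ledoux~\cite{BL96} and Eldan~\cite{Eld15}. Separating out the influential coordinates before comparing with a Gaussian is familiar from the invariance principle~\cite{MOO}. Induction on one well-chosen element is in the spirit of Feder and Mihail~\cite{FM92}. The new steps are the Gaussian comparison without independence or negative correlation, and the treatment of the delayed elements.

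\section{Conclusion}

On matroid hypergraphs, the node-wise $p$-Laplacian obeys the lower bound that nonnegative curvature suggests, up to a factor $r^{o(1)}$. The vertex expansion obeys it up to a constant. We have not removed the factor $\Lambda(r)$ from Theorems~\ref{main} and~\ref{poincare}, and we do not know whether it can be replaced by a constant. It would also be interesting to allow $M\preceq(1+\gamma)\mathrm{Id}$ in Proposition~\ref{curv}, which corresponds to a negative lower bound on the curvature.

\appendix

\section{Proof of Propositions \ref{curv} and \ref{gap}}

We first record the operations that preserve log-concavity. A \emph{tilt} of $\mu$ is a distribution proportional to $\mu(v)\prod_{j\in v}z_j$, with all $z_j>0$. Tilting rescales the variables of $g_\mu$, so it preserves log-concavity. Limits preserve it as well. Hence the log-concave distributions supported inside a given family of $r$-sets form a compact set. Conditioning on $j\in X$ or on $j\notin X$ is a limit of tilts. After conditioning on $j\in X$ we may set $z_j=1$, which shows that the law of $X-j$ is log-concave of rank $r-1$. We call this law the \emph{contraction} by $j$.

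The derivative of $\E F$ with respect to the tilt $z_j$, at $z_j=1$, equals $q_j\D_jF$. Therefore, if $\mu$ maximizes or minimizes a differentiable expression $\Theta(\E F_1,\dots,\E F_k)$ among its tilts, then
\begin{equation}\label{critical}
\sum_{i=1}^k\partial_i\Theta\cdot\D_jF_i=0\qquad\text{for every }j.
\end{equation}
We also have $\Cov(F,\ell_a)=\sum_jq_ja_j\D_jF$. Since $|X|=r$ is constant, $\sum_jq_j\D_jF=0$.

\medskip\noindent{\it Proposition~\ref{curv}.}
We have $\langle b,Ma\rangle=\Cov(\ell_a,\ell_b)$, so $M$ is self-adjoint and nonnegative. The Hessian of $\log g_\mu$ at $\mathbf 1$, evaluated in the direction $a$, is $\Var\,\ell_a-\|a\|^2$. It is nonpositive, which proves (a). For $a_j=\D_jF$ we get $\|a\|^2=\Cov(F,\ell_a)\le\sqrt{\Var F}\,\|a\|$, which proves (b). Concavity gives $\log g_\mu(z)\le\sum_jq_j(z_j-1)$. Taking $z_j=e$ on $H$ and $z_j=1$ elsewhere proves (c).\qed

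\medskip\noindent{\it Proposition~\ref{gap}.}
Rank $0$ is trivial. In rank $1$, the set $P$ is nonempty on the whole of one side of the cut, and the claim follows. For $r\ge2$, conditioning on a uniformly chosen element of $X$ gives
\[
r\Var f=\sum_jq_j\Var(f\mid j\in X)+\sum_jq_j(\D_jf)^2 .
\]
The sets $P(v)\setminus\{j\}$ form a cover in the contraction by $j$. By Proposition~\ref{curv}(b) and induction,
\[
(r-1)\Var f\le\E\sum_{j\in X}|P(X)\setminus\{j\}|=(r-1)\,\E|P(X)|.\qquad\qed
\]

\section{Proof of Proposition \ref{gauss}}

Let $\beta=C_1\epsilon^{1/8}$ for a large absolute constant $C_1$. We may assume $\beta\le1$, since otherwise Proposition~\ref{curv}(b) suffices. Let $G$ be a standard normal variable, and for $s\ge0$ define
\[
\Gamma(x,s)=\E\bigl(x+\sqrt{s+\beta^2}\,G\bigr)_++\beta s .
\]
The derivative $\Gamma_{xx}$ is the normal density of variance $s+\beta^2$, and $\Gamma_s=\frac12\Gamma_{xx}+\beta$. Hence $\Gamma_{xx}$, $\Gamma_{xxx}$, $\Gamma_{xs}$ and $\Gamma_{ss}$ are all $O(\beta^{-3})$.

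Fix a vector $a$ with $|a_j|\le\epsilon$, and write $a^2=(a_j^2)_j$. We claim that for every log-concave distribution and every $x_0\in\mathbb R$,
\begin{equation}\label{convex}
\E(x_0+\ell_a)_+\le\Gamma\bigl(x_0+\E\ell_a,\ \E\ell_{a^2}\bigr).
\end{equation}
We use induction on the rank. Rank $0$ follows from Jensen's inequality. In a given positive rank, choose a log-concave distribution that maximizes the left side minus the right side, and call the maximum $\Delta$. Put $x=x_0+\E\ell_a$ and $s=\E\ell_{a^2}$. By Proposition~\ref{curv}(a),
\[
\|Ma\|^2+\epsilon^{-1}\|Ma^2\|^2\le\|a\|^2+\epsilon^{-1}\|a^2\|^2\le(1+\epsilon)\|a\|^2 .
\]
So there is an element $j$ with $q_j>0$ for which $\xi=(Ma)_j$ and $\zeta=(Ma^2)_j$ satisfy
\[
\xi^2+\epsilon^{-1}\zeta^2\le(1+\epsilon)a_j^2 .
\]
In particular, $|\xi|\le2|a_j|$ and $|\zeta-a_j^2|\le3\sqrt\epsilon\,|a_j|$. By Eq.~\eqref{critical}, with $\Gamma$ and its derivatives taken at $(x,s)$,
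\[
\E[(x_0+\ell_a)_+\mid j\in X]=\Delta+\Gamma+\Gamma_x\xi+\Gamma_s\zeta .
\]
The induction hypothesis for the contraction by $j$, with $x_0+a_j$ in place of $x_0$, bounds the left side by $\Gamma(x+\xi,s+\zeta-a_j^2)$. Taylor's formula now gives
\[
\Delta\le\tfrac12\Gamma_{xx}\xi^2-\Gamma_sa_j^2+C\beta^{-3}\sqrt\epsilon\,a_j^2\le\bigl(-\beta+C\beta^{-3}\sqrt\epsilon\bigr)a_j^2\le0,
\]
if $C_1$ is large. This proves Eq.~\eqref{convex}.

Now let $a_j$ be $\D_jf$ truncated to $[-\epsilon,\epsilon]$. Then $\|a\|\le1$ by Proposition~\ref{curv}(b). For every $x$,
\[
\|a\|^2\le\Cov(f,\ell_a)\le\E(x+\ell_a-\E\ell_a)_+-xm\le\Gamma(x,\|a\|^2)-xm .
\]
We have $\inf_x\{\E(x+tG)_+-xm\}=tI(m)$ for $t>0$. Hence
\[
\|a\|^2\le\|a\|I(m)+2\beta\le\tfrac12\|a\|^2+\tfrac12I(m)^2+2\beta ,
\]
and so $\|a\|^2\le I(m)^2+4\beta$.\qed

\section{A Perturbed Gaussian Profile}

To absorb the error in Proposition~\ref{gauss}, we use the function $J=J_\eta=I-\eta\sqrt I$, where $\eta>0$ is smaller than a suitable absolute constant. Recall that $I'=-\Phi^{-1}$ and $I''=-1/I$. Also $I(m)^2\le m(1-m)$, since $I(m)$ is the covariance of $G$ with an indicator of mean $m$. Differentiating twice gives
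\begin{equation}\label{second}
-I^2J''=I-\eta\sqrt I\,\bigl(\tfrac12+\tfrac14I'^2\bigr)=J+\eta\sqrt I\,\bigl(\tfrac12-\tfrac14I'^2\bigr).
\end{equation}

\begin{lemma}\label{profile}
We have $J(1/2)\ge1/3$ and $J(m)\le\eta^{-2}m(1-m)$. If $J(m)>0$, then $\eta\sqrt{I(m)}>\eta^2$ and
\begin{equation}\label{slack}
-I(m)^2J''(m)\le(1+C\eta)J(m)-\eta\sqrt{I(m)} .
\end{equation}
Moreover, within distance $\eta^4/2$ of such an $m$, we have $I(m)/2\le I\le2I(m)$, and the first three derivatives of $J$ are $O(\eta^{-6})$.
\end{lemma}

\begin{proof}
The first bound holds because $I(1/2)>0.39$. If $J(m)>0$, then $I(m)>\eta^2$, and so $J\le I\le\eta^{-2}I^2\le\eta^{-2}m(1-m)$. If $I'^2\ge6$, then Eq.~\eqref{slack} follows directly from Eq.~\eqref{second}. Otherwise $J(m)\ge c$, and the term $C\eta J$ covers the difference. Finally, $\min\{m,1-m\}\ge I(m)^2>\eta^4$, so the comparison of the values of $I$ follows from concavity. The function $(1+|I'|^3)\sqrt I$ is bounded, and therefore the three derivatives are $O(I^{-3})$.
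\end{proof}

\section{Proof of Theorem \ref{main}}

\subsection{Observing a Random Node}

\begin{lemma}\label{balance}
Let $\nu$ be log-concave and $m=\E_\nu f$. Then $\nu$ is a finite mixture of log-concave distributions, among which those with $\E f=1/2$ have total weight $2\min\{m,1-m\}$.
\end{lemma}

\begin{proof}
By symmetry, let $m\le1/2$. Let $\mathcal K$ be the compact set of log-concave distributions that are supported inside $\operatorname{supp}\nu$ and have $\E f\le1/2$. Then $\nu$ is a finite mixture of extreme points of the convex hull of $\mathcal K$, and these points lie in $\mathcal K$. It suffices to show that they have $\E f\in\{0,1/2\}$.

Suppose that $\nu'\in\mathcal K$ has $0<\E f<1/2$. It is not a point mass, and $\sum_jq_j\D_jf=0$, so some $j$ has $0<q_j<1$ and $\D_jf\le0$. Then $\nu'$ is a nontrivial mixture of $\nu'(\cdot\mid j\in X)$ and a tilt with $z_j$ slightly below $1$. Both lie in $\mathcal K$, so $\nu'$ is not extreme.
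\end{proof}

A cover remains a cover when the support shrinks. By Lemma~\ref{balance}, it therefore suffices to prove $\E\sqrt{|P(X)|}\ge1/\Lambda(r)$ when $\E f=1/2$, which we assume from now on.

We draw $X\sim\mu$ and make a finite sequence of randomized observations of it. The \emph{state} is a pair $(\nu,R)$. Here $\nu$ is the conditional law of $X$ given the observations, and $R\subset X$ is the set of revealed elements, which is initially empty. From now on $m$, $q_j$, $\D_j$ and $M$ refer to the current $\nu$. We use three kinds of observation, and each of them keeps $\nu$ log-concave.

\emph{Balancing.} Write $\nu=\sum_iw_i\nu_i$ as in Lemma~\ref{balance}, and announce $i$ with probability $w_i\nu_i(X)/\nu(X)$. The new law is $\nu_i$. The process stays \emph{alive} if the new mean of $f$ is $1/2$, and otherwise it stops for good. It stays alive with conditional probability at least $\Var_\nu f$. We write $\E_*$ for the expectation of a quantity multiplied by the indicator of being alive, and we put $y=\E_*1$.

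\emph{Opening a set $K$.} Announce $X\cap K$ and add it to $R$.

\emph{Running with rates $\rho_j\in[0,1]$.} Let $\tau$ be the reciprocal of a large integer. In one step, which takes time $\tau$, reveal each $j\in X\setminus R$ independently with probability $\tau\rho_j$. The rates may depend on all earlier observations. The new law is a tilt of $\nu$, conditioned on containing the revealed elements.

Bayes' formula describes one step as follows. With probability $\tau\rho_jq_j+O(\tau^2)$, exactly the element $j\notin R$ is revealed, and $\E_\nu F$ changes by $\D_jF+O(\tau)$. With probability $O(\tau^2)$, several elements are revealed. Otherwise $\E_\nu F$ changes by $-\tau\sum_j\rho_jq_j\D_jF+O(\tau^2)$. For a $C^1$ function $\phi$, the expected change of $\phi(\E_\nu F)$ is therefore
\begin{equation}\label{generator}
-\tau\sum_j\rho_jq_j\,B_\phi(\E_\nu F,\D_jF)+o(\tau),\qquad B_\phi(x,u)=\phi(x)+\phi'(x)u-\phi(x+u).
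\end{equation}
The error terms are uniform over all states and rates.

Let $N$ be the least integer that exceeds a large absolute constant and satisfies $N^3\ge\log r$. We set
\[
T=N^3,\qquad \eta=T^{-1},\qquad \epsilon=T^{-72},\qquad n=T^{146}.
\]
The total running time will be bounded in terms of $N$. We fix $\tau$ so small that the $o(\tau)$ terms add up to less than $e^{-100T}$. We will always have $y\ge e^{-T}$, so these terms do not affect the lower bounds below, and we omit them there.

\subsection{The Light Phase}

A \emph{light phase} starts from balanced states and has length $N^2$. At each step, the elements of $H=\{j:|\D_jf|>\epsilon\}$ get rate $0$, and all other elements get rate $1$. At the end we balance. The \emph{delayed set} $K$ consists of the elements that had rate $0$ for a total time greater than $1$.

\begin{lemma}\label{light}
A light phase multiplies $y$ by at least $T^{-C}e^{-N^2/2}$. The event $|X\cap K|>n$ has probability at most $e^{-100T}$, and so does the event $|X\cap H|>n$ at any given step.
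\end{lemma}

\begin{proof}
Consider a state with $J(m)>0$, and let $L=\sum_{j\notin H}q_j(\D_jf)^2$. By Lemma~\ref{profile},
\[
\sum_{j\notin H}q_jB_J(m,\D_jf)\le\tfrac12L\,\bigl(-J''(m)+C\eta^{-6}\epsilon\bigr).
\]
If the last bracket is negative, then the sum is at most $0$. Otherwise we insert the bound $L\le I(m)^2+C\eta^9$ from Proposition~\ref{gauss}. This bounds the sum by $\frac12(-I^2J''+C\eta^3)$. By Eq.~\eqref{slack}, the sum is at most $\frac12(1+C\eta)J(m)$ in both cases.

The function $J$ is continuous on $[0,1]$ and smooth near the closure of $\{J>0\}$, so Eq.~\eqref{generator} applies in these states. It shows that one step multiplies the expectation of $J(m)_+$ by at least $1-\frac12(1+C\eta)\tau$. The same holds trivially in states with $J(m)\le0$. Since $\eta N^2\le1$, Lemma~\ref{profile} gives, just before the balancing,
\[
\E_*\Var_\nu f\ge\eta^2\,\E_*J(m)_+\ge c\,\eta^2e^{-N^2/2}y .
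\]
This proves the first claim.

By Proposition~\ref{curv}(b), $\sum_{j\in H}q_j\le\epsilon^{-2}$. By Proposition~\ref{curv}(c), $\E e^{|X\cap H|}\le\exp(2T^{144})$ at each step. The quantity $|X\cap K|/N^2$ is at most the average of $|X\cap H|$ over the steps, so Jensen's inequality gives $\E e^{|X\cap K|/N^2}\le\exp(2T^{144})$. Both tail bounds follow from Markov's inequality.
\end{proof}

\subsection{The Junta Phase}

Suppose that the living states are balanced, and let $K$ be the latest delayed set. Put
\[
y'=\E_*\Var_\nu(f\mid X\cap K).
\]
If $y'\ge e^{-N}y$, then opening $K$ and balancing multiplies $y$ by at least $e^{-N}$. The next lemma treats the other case, in which $f$ is nearly a function of $X\cap K$.

\begin{lemma}\label{junta}
Suppose that $y\ge e^{-T}$ and $y'<e^{-N}y$. There is a sequence of observations, ending with a balancing, that multiplies $y$ by at least $T^{-C}e^{-N/2}$. It contains a run of duration $N$ in which all rates are at least $1/2$. At each step of this run, except with probability $2e^{-100T}$, at most $2n$ elements of $X$ have rate below $1$.
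\end{lemma}

We call this sequence a \emph{junta phase} and assign it the length $N$.

\begin{proof}
In the state at the start of the phase, let $\tilde f(X\cap K)$ be the more likely value of $f$ given $X\cap K$. Define $\tilde f$ arbitrarily on impossible arguments. Since $\min\{x,1-x\}\le2x(1-x)$,
\begin{equation}\label{error}
\E_*\mathbf 1_{f\ne\tilde f}\le2e^{-N}y .
\end{equation}
Let $Y=|(X\cap K)\setminus R|$, a number that decreases as elements are revealed.

\emph{Step 1: thinning $K$.} Let $t_0=\lceil\log(80n^2/\eta)\rceil$ and $s=e^{-t_0}$. Run for time $t_0$ with rate $1$ on $K$ and rate $0$ elsewhere. Apply Eq.~\eqref{generator} to $\phi(x)=x(1-x)$, for which $B_\phi(x,u)=u^2$, and use Proposition~\ref{curv}(b). This gives
\begin{equation}\label{thin}
\E_*\Var_\nu f\ge sy/4 .
\end{equation}
Let $Y_0$ be the value of $Y$ at this moment. A given pair of elements of $X\cap K$ stays unrevealed with probability at most $s^2$. By Lemma~\ref{light} and $r\le e^T$,
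\begin{equation}\label{pairs}
\Pi:=\E_*Y_0(Y_0-1)\le s^2(n^2y+r^2e^{-100T})\le2s^2n^2y\le\eta sy/40 .
\end{equation}

\emph{Step 2: replacing $f$ by a count.} At this moment, fix
\[
f_0=\tilde f(R\cap K),\qquad K_1=\{j\in K\setminus R:\ \tilde f((R\cap K)+j)\ne f_0\}.
\]
In this and all later states, put $W=|(X\cap K_1)\setminus R|$ and $\pi=\E_\nu W$. Let $f^*=|f-f_0|$ and $m^*=\E_\nu f^*$, so that $\Var_\nu f=m^*(1-m^*)$. As long as no further element of $K$ has been revealed,
\[
|f^*-W|\le\mathbf 1_{f\ne\tilde f}+Y(Y-1).
\]
Indeed, $W=|\tilde f-f_0|$ if $Y\le1$, and $|f^*-W|\le Y$ if $Y\ge2$.

Let $\chi(x)=x-x^{1+\eta}$ for $x\ge0$. On $[0,1]$ this function is $1$-Lipschitz and satisfies $\eta x(1-x)\le\chi(x)\le x(1-x)$. If $\pi>1$, then $0\ge\chi(\pi)\ge\pi-\pi^2\ge-\E_\nu W(W-1)$. Consequently, as long as no further element of $K$ has been revealed,
\begin{equation}\label{replace}
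|\chi(\pi)-\chi(m^*)|\le\nu(f\ne\tilde f)+2\,\E_\nu Y(Y-1).
\end{equation}
By Eqs.~\eqref{error} and~\eqref{thin}, at the present moment
\begin{equation}\label{start}
\E_*\chi(\pi)\ge\eta sy/4-2e^{-N}y-2\Pi .
\end{equation}

\emph{Step 3: the run.} In the current state, let $a$ be the indicator vector of $K_1\setminus R$, so that $W=\ell_a$. Up to $O(\tau)$, revealing $j$ changes $\pi$ by $\pi\xi_j:=(Ma)_j-a_j$, where $\xi_j\ge-1$. We set $\xi_j=0$ if $q_j=0$ or $\pi=0$. By Proposition~\ref{curv}(a), and because $\E_\nu W^2\ge\pi$,
\[
\|(\mathrm{Id}-M)a\|^2\le\langle a,(\mathrm{Id}-M)a\rangle=\pi-\Var_\nu W\le\pi^2 .
\]
Hence
\begin{equation}\label{leak}
\sum_jq_j\xi_j^2\le1 .
\end{equation}
Let $\rho=\frac{1+\eta}{2(1-\eta)}\in[\frac12,\frac12+2\eta]$ and $H'=\{j:|\xi_j|>\eta\}$. We run for time $N$, with rate $\rho$ on $K_1\cup H'$ and rate $1$ elsewhere. By Eq.~\eqref{leak}, $\sum_{j\in H'}q_j\le T^2$. So the claim about the rates follows from Proposition~\ref{curv}(c) and Lemma~\ref{light}.

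We have
\[
B_\chi(\pi,\pi\xi)=\pi^{1+\eta}\bigl((1+\xi)^{1+\eta}-1-(1+\eta)\xi\bigr).
\]
The bracket is at most $\eta\xi^2$ for all $\xi\ge-1$, since $(1+\xi)^\eta\le1+\eta\xi$. For $|\xi|\le\eta$ it is at most $\rho\eta\xi^2$, by Taylor's formula. Thus $\rho_jB_\chi(\pi,\pi\xi_j)\le\rho\eta\pi^{1+\eta}\xi_j^2$ for every $j$. The computation behind Eq.~\eqref{generator} now has one more term, $-\tau\chi'(\pi)\sum_j\rho_jq_ja_j$, because a revealed element leaves the count $W$. Up to $o(\tau)$, the expected change of $\chi(\pi)$ is
\[
-\tau\sum_j\rho_jq_jB_\chi(\pi,\pi\xi_j)-\tau\rho\pi\chi'(\pi)\ \ge\ -\tau\rho\bigl(\eta\pi^{1+\eta}+\pi\chi'(\pi)\bigr)=-\tau\rho\,\chi(\pi),
\]
where we used Eq.~\eqref{leak}. At the end of the run, $\E_*\chi(\pi)$ is therefore at least $e^{-\rho N}$ times the right side of Eq.~\eqref{start}.

\emph{Step 4: returning to $f$.} Given $X$, each element stays unrevealed during the run with probability at most $e^{-\rho N}$. On the event that no element of $K$ was revealed in the run, we use Eq.~\eqref{replace}. This event contributes at most
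\[
\E_*\Var_\nu f+2e^{-N}y+2e^{-\rho N}\Pi
\]
to $\E_*\chi(\pi)$. On the complementary event, we use $\chi(\pi)\le\E_\nu W$. There $W>0$ forces $Y_0\ge2$, so the contribution is at most $e^{-\rho N}\E_*[Y_0\mathbf 1_{Y_0\ge2}]\le e^{-\rho N}\Pi$. Together with Eq.~\eqref{pairs}, this gives
\[
\E_*\Var_\nu f\ge e^{-\rho N}(\eta sy/4-5\Pi)-4e^{-N}y\ge\bigl(e^{-\rho N}\eta s/8-4e^{-N}\bigr)y .
\]
Since $\eta s\ge T^{-C}$ and $N=T^{1/3}$ is large, the right side is at least $T^{-C}e^{-N/2}y$. A balancing completes the phase.
\end{proof}

\subsection{Decay of the Cover}

Define
\[
\omega(h)=h\quad(0\le h\le2n),\qquad\omega(h)=2\sqrt{n(h-n)}\quad(h\ge2n).
\]
This function is increasing, concave and $C^1$, and $\omega(h)^2/h$ is nondecreasing. It satisfies
\begin{equation}\label{omega}
\omega(h)\le2\sqrt{nh},\qquad h\le\omega(h)+(h-2n)_+ .
\end{equation}

\begin{lemma}\label{decay}
Let $P'\subset X$ be determined by $X$ and by the observations made before a phase. Let $h_0$ and $h_1$ be the values of $|P'\setminus R|$ before and after the phase. Up to additive errors of $e^{-10T}$,
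\begin{enumerate}
\item[(a)] $\E_*\omega(|P'\setminus(R\cup K)|)\le e^{(1-N^2)/2}\,\E_*\omega(h_0)$ after a light phase;
\item[(b)] $\E_*\omega(h_1)\le e^{-N/2}\,\E_*\omega(h_0)$ after a junta phase;
\item[(c)] $\E_*(h_1-2n)_+\le e^{-t}\,\E_*(h_0-2n)_+$ after either phase, where $t$ is its length.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $R$ only grows and the living event only shrinks, so further observations cannot increase these quantities. We condition on $X$ and on the past.

(a) For $j\in P'$, the indicator of $j\notin R$, divided by the product of the factors $1-\tau\rho_j$ used so far in the phase, is a martingale. If $j\notin K$, the final product is at most $e^{1-N^2}$. Hence $|P'\setminus(R\cup K)|$ has conditional mean at most $e^{1-N^2}h_0$. The claim follows from Jensen's inequality and from $\omega(xh)\le\sqrt x\,\omega(h)$ for $0\le x\le1$.

(b) Let $h=|P'\setminus R|$, and suppose that at most $2n$ elements of $X$ have rate below $1$. Then the rates on $P'\setminus R$ add up to at least $h-\frac12\min\{h,2n\}$. Revealing one of these elements lowers $\omega$ by at least $\omega'(h)$, and
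\[
\bigl(h-\tfrac12\min\{h,2n\}\bigr)\,\omega'(h)=\tfrac12\omega(h).
\]
So one step multiplies the conditional mean of $\omega(h)$ by at most $1-\tau/2$, up to $o(\tau)$.

(c) Under the same assumption, at least $h-2n$ elements of $P'\setminus R$ have rate $1$. So one step multiplies the conditional mean of $(h-2n)_+$ by at most $1-\tau$, up to $o(\tau)$.

By Lemmas~\ref{light} and~\ref{junta}, the assumption fails with probability at most $2e^{-100T}$ at each step. This costs at most $2\tau re^{-100T}$ per step, and less than $e^{-10T}$ in total.
\end{proof}

\subsection{Combining the Phases}

We proceed in cycles. A cycle begins with a light phase, which produces a delayed set $K$. We then perform junta phases as long as $y'<e^{-N}y$. Once $y'\ge e^{-N}y$, we open $K$ and balance, and the cycle is complete. We stop after the first phase at which the total length reaches $T$. The numbers $y$ and $y'$ are not random, so the order of the phases is deterministic.

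There are at most $N^2$ phases and at most $N$ openings, and the total length is less than $T+N^2$. By Lemmas~\ref{light} and~\ref{junta}, at every stage
\begin{equation}\label{survive}
y\ge\exp\bigl(-T/2-CN^2\log N\bigr).
\end{equation}
As $N$ is large, this also verifies inductively the hypothesis $y\ge e^{-T}$.

Let $h=|P(X)\setminus R|$, and consider a completed cycle of length $t$. Apply Lemma~\ref{decay}(a) to $P(X)$, and then Lemma~\ref{decay}(b) to $P(X)\setminus K$. Opening $K$ removes the remaining elements of $P(X)\cap K$. Hence the cycle multiplies $\E_*\omega(h)$ by at most $e^{(1-t)/2}$. In the last cycle, which is not completed, we ignore the light phase and apply Lemma~\ref{decay}(b) to $P(X)$ itself. If this cycle has length $t$, the factor is at most $e^{(N^2-t)/2}$. Finally, we apply Lemma~\ref{decay}(c) to every phase. By Eq.~\eqref{omega} and $|P|\le e^{T/2}\sqrt{|P|}$, at the end we have
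\begin{align*}
\E_*h&\le e^{(N+N^2-T)/2}\,\E\,\omega(|P(X)|)+e^{-T}\,\E|P(X)|+e^{-9T}\\
&\le e^{-T/2+CN^2}\,\E\sqrt{|P(X)|}+e^{-9T}.
\end{align*}

Every living final state is balanced, and the sets $P(v)\setminus R$ form a cover in its contraction by $R$. Proposition~\ref{gap} therefore gives $\E_*h\ge y/4$. Comparing with Eq.~\eqref{survive}, we obtain
\[
\E\sqrt{|P(X)|}\ge\exp(-CN^2\log N)\ge1/\Lambda(r).\qquad\qed
\]

\section{Proof of Theorem \ref{harper}}

Let $k_0$ be a large absolute constant and $\gamma=1/200$. For $k\ge k_0$, put
\[
\eta_k=k^{-\gamma},\qquad J_k=I-\eta_k\sqrt I,\qquad a_k=c_0k^{-1/2}(1+k^{-\gamma/2}),
\]
where $c_0>0$ is small in terms of $k_0$. Let $\hat J_k$ be the least concave majorant of $J_k$ on $[0,1]$.

As $m$ moves towards $1/2$, the function $I$ increases and $|I'|$ decreases. By Eq.~\eqref{second}, the set where $J_k''\le0$ is therefore an interval centered at $1/2$. Let $m_k\in(0,1/2)$ maximize $J_k(m)/m$. Then $J_k(m_k)>0$, $J_k'(m_k)=J_k(m_k)/m_k$ and $J_k''(m_k)\le0$. It follows that $\hat J_k$ is $C^1$, equals $J_k$ on $[m_k,1-m_k]$, and is linear on the two remaining intervals.

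\begin{lemma}\label{step}
Let $k>k_0$, $m\in[m_k,1-m_k]$ and $u^2\le(I(m)^2+Ck^{-1/16})/k$. Then
\[
a_{k-1}J_{k-1}(m+u)\ge a_k\bigl(J_k(m)+J_k'(m)u\bigr).
\]
\end{lemma}

\begin{proof}
Write $\eta=\eta_k$ and $A=J_k(m)+J_k'(m)u$. Note that $|u|\le k^{-1/2}\le\eta^4/2$, and that $\eta^{-6}k^{-1/16}=o(\eta^2)$ as $k\to\infty$. Since $J_k''(m)\le0$, Eq.~\eqref{slack} gives $J_k(m)\ge\eta^2/2$. By Lemma~\ref{profile}, $A=J_k(m)+o(\eta^2)>0$. Taylor's formula and Eq.~\eqref{slack} give
\[
J_k(m+u)\ge A-\frac{-I(m)^2J_k''(m)+o(\eta^2)}{2k}\ge A-\frac{(1+C\eta)A-\eta\sqrt{I(m)}+o(\eta^2)}{2k}.
\]
Moreover,
\[
J_k(m+u)-J_{k-1}(m+u)=(\eta_{k-1}-\eta_k)\sqrt{I(m+u)}\le3\gamma\eta\sqrt{I(m)}/k .
\]
Since $\eta\sqrt{I(m)}>\eta^2$, we conclude that $J_{k-1}(m+u)\ge\bigl(1-\frac{1+C\eta}{2k}\bigr)A$. On the other hand, for large $k$,
\[
\frac{a_k}{a_{k-1}}\le\Bigl(1-\frac1{2k}\Bigr)\bigl(1-ck^{-1-\gamma/2}\bigr)\le1-\frac{1+C\eta}{2k}.\qedhere
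\]
\end{proof}

The choice $P(v)=v$ on $Z$, with $P$ empty elsewhere, is a cover. So Proposition~\ref{gap} gives $\mu(Z)\ge m(1-m)/r$, which proves the theorem for $r\le k_0$. We show by induction that in every rank $k\ge k_0$,
\begin{equation}\label{induct}
\mu(Z)\ge a_k\hat J_k(m).
\end{equation}
This suffices, since $\hat J_k(m)\ge\frac23\min\{m,1-m\}$ by concavity. The case $k=k_0$ holds for small $c_0$, because $\hat J_k(m)\le\eta_k^{-2}m(1-m)$ by Lemma~\ref{profile}.

Suppose that Eq.~\eqref{induct} holds in rank $k-1$ and fails in rank $k$. Replace $\mu$ by a minimizer of $\mu(Z)-a_k\hat J_k(\E f)$ among the log-concave distributions supported inside $V$. The minimum is negative, so $0<m<1$. For $j$ with $q_j>0$, write $u_j=\D_jf$. The induction hypothesis for the contraction by $j$ and Eq.~\eqref{critical} give
\begin{equation}\label{allj}
a_{k-1}\hat J_{k-1}(m+u_j)\le\mu(Z\mid j\in X)=\mu(Z)+a_k\hat J_k'(m)u_j<a_k\bigl(\hat J_k(m)+\hat J_k'(m)u_j\bigr).
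\end{equation}

Suppose first that $m\in[m_k,1-m_k]$. Apply Proposition~\ref{gauss} with $\epsilon=k^{-1/2}$. Since $\sum_jq_j=k$, some $j$ with $q_j>0$ satisfies
\[
\min\{u_j^2,1/k\}\le(I(m)^2+Ck^{-1/16})/k<1/k .
\]
For this $j$, Lemma~\ref{step} contradicts Eq.~\eqref{allj}.

Suppose next that $m<m_k$. Choose $j$ with $q_j>0$ and $u_j\le0$. Since $\hat J_k$ is linear on $[0,m_k]$, the right side of Eq.~\eqref{allj} equals $a_k\hat J_k(m+u_j)$. Lemma~\ref{step} with $u=0$ gives $a_{k-1}\hat J_{k-1}\ge a_k\hat J_k$ at $m_k$. By concavity this inequality holds on all of $[0,m_k]$, which again contradicts Eq.~\eqref{allj}. The case $m>1-m_k$ is symmetric.\qed

\section{Proof of Theorem \ref{poincare} and Corollary \ref{eigen}}

For $t\in\mathbb R$, let $P_t(v)$ consist of those $j\in v$ for which exactly one of $F(v)$ and $\bar F(v-j)$ exceeds $t$. The two nodes of a cut pair are compared with the same mean $\bar F(\sigma)$, so $P_t$ is a cover of $\mathbf 1_{F>t}$.

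Fix $v$, and let $x_1\ge\dots\ge x_r$ be the numbers $|F(v)-\bar F(v-j)|$. Then $|P_t(v)|$ is at most the number of indices $i$ with $x_i\ge|t-F(v)|$. By the Cauchy--Schwarz inequality,
\[
\int_{\mathbb R}\sqrt{|P_t(v)|}\,dt\le2\sum_{i=1}^rx_i(\sqrt i-\sqrt{i-1})\le2\sqrt{1+\log r}\;|\nabla_\mu F|(v).
\]
Moreover, $P_t(v)$ is empty unless $|t|\le|F(v)|+|\nabla_\mu F|(v)$.

Let $A=(\E|F|^p)^{1/p}$ and $B=(\E|\nabla_\mu F|^p)^{1/p}$. Since $0$ is a median, Theorem~\ref{main} and H\"older's inequality give
\[
A^p=\int_{\mathbb R}p|t|^{p-1}\min\{\mu(F>t),\mu(F\le t)\}\,dt\le2p\,\Lambda(r)\sqrt{1+\log r}\,(A+B)^{p-1}B .
\]
If $A\le pB$, there is nothing to prove. Otherwise $(A+B)^{p-1}\le eA^{p-1}$, and so $A\le2ep\,\Lambda(r)\sqrt{1+\log r}\,B$. Enlarging the constant $C_0$ in $\Lambda$ proves Theorem~\ref{poincare}.

The lower bound in Corollary~\ref{eigen} follows from Theorem~\ref{poincare} and Eq.~\eqref{compare}. For the upper bound, take $\psi=\ell_a$ with $a_j\in\{-1,1\}$. Then $|\nabla_\mu\psi|^2\le4r$, and so $\|\nabla\psi(v)\|^2\le8$. Let $X'$ be an independent copy of $X$. Averaging over uniform signs, Khintchine's inequality gives
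\[
\E_a\E|\psi(X)-\psi(X')|\ge\E\sqrt{|X\triangle X'|/2}\ge\frac{\E|X\triangle X'|}{2\sqrt r}=b\sqrt r .
\]
So for some choice of signs, $(\E|\psi-t|^p)^{1/p}\ge\E|\psi-t|\ge b\sqrt r/2$ for every $t$. Hence $(\lambda_p^{(2)})^{1/p}\le2\sqrt8/(b\sqrt r)\le6/(b\sqrt r)$. The Buser-type inequality combines the upper bound for $p=2$ with the lower bound for $p=1$.\qed

\end{document}
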